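# Ordering polynomial path-complete Lyapunov functions through an affine composition lift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs organize the many ways of writing Lyapunov inequalities for a switched system, and one would like to know when one graph always performs at least as well as another. Existing characterizations quantify over classes of templates, so they leave the question open for the individual templates used in semidefinite programming. We answer it for invertible linear systems, taken over all dimensions, and forms of any fixed even degree at least four, with either pointwise or sum-of-squares inequalities. We introduce a lift built from signed combinations of compositions with the dynamics. A path-complete graph is at least as good as another if and only if each of its strongly connected components is simulated by the lift of the other. Consequently, the ordering is the same in all these degrees and is decidable in polynomial time by linear programming. For quadratic forms we prove the same characterization when the graph being lifted is unambiguous, *e.g.*, deterministic or co-deterministic.

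## I. Introduction

Consider the switched linear system
$$x(t+1)=A_{i(t)}x(t),$$
where $i(t)$ varies arbitrarily in a finite alphabet $\Sigma$. Throughout, a *system* is a tuple $\mathcal A=(A_i)_{i\in\Sigma}$ of **invertible** real matrices of a common, arbitrary size. Its worst-case growth rate is the joint spectral radius (JSR).

Ahmadi, Jungers, Parrilo and Roozbehani [1] bound the JSR through graphs. Let $\mathcal G=(S,E)$ be a finite digraph with labeled edges $(s,s',i)$. It is *path-complete*, written $\mathcal G\in\mathrm{pc}(\Sigma)$, if every finite word labels a path. Nodes stand for Lyapunov functions and edges for inequalities. In computations, the functions are typically quadratic forms or sums of squares (SOS) [1], [2]. Let $\mathcal P_{2k}$ be the cone of nonnegative forms of degree $2k$, and let $\mathcal S_{2k}\subseteq\mathcal P_{2k}$ be the cone of SOS forms.

**Definition I.1 (Certificates).** *Let $\mathcal K\in\{\mathcal P_{2k},\mathcal S_{2k}\}$. A $\mathcal K$-certificate for a graph $\mathcal G$ and a system $\mathcal A$ consists of forms $V_s\in\operatorname{int}\mathcal K$ such that*
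$$V_s-V_{s'}\circ A_i\in\mathcal K\qquad\forall (s,s',i)\in E.$$
*We write $\rho_{\mathcal G,\mathcal K}(\mathcal A)$ for the infimum of all $r>0$ such that $r^{-1}\mathcal A$ has a certificate.*

For path-complete graphs, this number bounds the JSR from above [1, Thm. 2.4].

**Definition I.2 (Preorder relation).** *We write $\mathcal G\le_{\mathcal K}\mathcal H$ if $\rho_{\mathcal H,\mathcal K}(\mathcal A)\le\rho_{\mathcal G,\mathcal K}(\mathcal A)$ for every system $\mathcal A$.*

Strongly connected graphs are assumed to have at least one edge, and *component* means strongly connected component in this sense. Note that $\rho_{\mathcal H,\mathcal K}$ is the maximum of the bounds of the components of $\mathcal H$. Indeed, take certificates on the components and arbitrary interior forms on the other nodes, and rescale them by constants that decrease fast enough in a topological order.

The problem of comparing path-complete graphs systematically was posed in [1, Sec. 7]. Philippe *et al.* [3] gave a sufficient condition for quadratic forms, namely a linear program that searches for conic combinations of the $V_s$. Later results use simulation: $\mathcal G$ *simulates* $\mathcal H$ if some map from the nodes of $\mathcal H$ to those of $\mathcal G$ preserves labeled edges. Simulation characterizes the ordering that holds for all templates [4]. Debauche, Della Rossa and Jungers introduced the sum and composition lifts [5], and proved that the sum lift characterizes the ordering that holds for all templates closed under addition [6].

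These converse results do not survive when one fixes the template and restricts to linear dynamics. Jongeneel and Jungers [7] show that the sum lift misses orderings of quadratic forms, and ask for a lift suited to that template. They also refute a conjectured characterization by the composition lift, propose its transitive closure as a sufficient condition, and report that an exact lift exists abstractly for any preorder.

In this work we give an explicit lift and prove that it is exact

- for $\mathcal S_{2k}$ and $\mathcal P_{2k}$, for every fixed $k\ge2$ and all path-complete $\mathcal G,\mathcal H$ (Theorem IV.1);
- for quadratic forms, when $\mathcal G$ is unambiguous and $\mathcal H$ is any path-complete graph (Theorem IV.4).

Although the lift is infinite, simulation by it can be decided in polynomial time (Lemma II.3). Besides sums and compositions it uses subtraction, which cannot be avoided (Example IV.7).

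## II. The affine composition lift

Let $\mathbb F$ be the free group on $\Sigma$, with identity $\varepsilon$ and word length $|g|$. We view $\mathbb F$ as a directed tree with edges $g\to gi$. Directed paths in this tree are geodesics. For a system $\mathcal A$, define $A_g$ through $A_{gg'}=A_{g'}A_g$.

The *unfolding* $\widehat{\mathcal G}$ has nodes $(s,g)\in S\times\mathbb F$, and an arc $(s,g)\to(s',gi)$ for every $(s,s',i)\in E$ and $g\in\mathbb F$. The node $(s,g)$ lies *over* $g$ and stands for $V_s\circ A_g$. The group acts by $g'(s,g)=(s,g'g)$, and translation by a letter $i$ corresponds to composition with $A_i$.

Write $[s,g]$ for the unit mass at $(s,g)$. A *flow* $\phi$ is a nonnegative function on arcs, and $\partial\phi$ is its outflow minus its inflow at each node.

**Definition II.1 (The affine composition lift).** *The nodes of $\mathcal G^{\mathrm{aff}}$ are the finitely supported functions $\mu:S\times\mathbb F\to\mathbb R$ of total mass one. The triple $(\mu,\mu',i)$ is an edge if*
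$$\mu-i\mu'=\partial\phi$$
*for some finitely supported flow $\phi$.*

Nonnegative rational masses over $\varepsilon$ correspond to the sum lift. Unit masses correspond to the forward and backward composition lifts, and flows along paths account for the transitive closure of [7].

### A. Properties of the lift

Let $\mathcal H$ be strongly connected. Consider a bi-infinite path that visits $v$ at time $0$ and reads $i_t$ between times $t$ and $t+1$. It traces a *line of $v$* in the tree, given by $g_0=\varepsilon$ and $g_{t+1}=g_ti_t$.

The *window* $I_v$ is the intersection of all lines of $v$. It is a directed segment containing $\varepsilon$. For an edge $(v,v',i)$, the set $I_v\cup iI_{v'}$ is again a directed segment, since both parts lie on the line of any path through that edge.

**Lemma II.2 (Locality and validity).** *Let $\mathcal H$ be strongly connected. Let $v\mapsto\mu_v$ be a simulation of $\mathcal H$ by $\mathcal G^{\mathrm{aff}}$, with a flow $\phi_f$ for each edge $f$.*

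*(i) Every node in the support of $\mu_v$ lies, for each line of $v$, on a bi-infinite path of $\widehat{\mathcal G}$ over that line. In particular, $\mu_v$ is supported over $I_v$. For $f=(v,v',i)$, the flow $\phi_f$ is supported over $I_v\cup iI_{v'}$.*

*(ii) For every $k\ge1$, if $(V_s)$ is a $\mathcal K$-certificate for $\mathcal G$ and $\mathcal A$, then the forms*
$$W_v=\sum_{s,g}\mu_v(s,g)\,V_s\circ A_g$$
*are a $\mathcal K$-certificate for $\mathcal H$ and $\mathcal A$.*

*Proof.* Take a bi-infinite path $(f_t)$ through $v$ with line $(g_t)$. The locally finite sums
$$\Phi^+=\sum_{t\ge0}g_t\phi_{f_t},\qquad \Phi^-=\sum_{t<0}g_t\phi_{f_t}$$
satisfy $\partial\Phi^+=\mu_v=-\partial\Phi^-$. Hence every arc in the support of $\Phi^++\Phi^-$ extends to a bi-infinite path in that support. The projection of this path is a geodesic that stays within bounded distance of $(g_t)$. In a tree, it must equal $(g_t)$. This proves the claim on $\mu_v$.

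Since $\widehat{\mathcal G}$ is acyclic, $\phi_f$ decomposes into paths with endpoints over $I_v\cup iI_{v'}$. Such paths remain over that segment, which proves (i).

For an edge $(v,v',i)$, the form $W_v-W_{v'}\circ A_i$ is a nonnegative combination of forms $(V_s-V_{s'}\circ A_j)\circ A_g\in\mathcal K$. It remains to show that $W_v$ is interior. Choose $n$ so that $\mu_v$ vanishes over $g_t$ for all $t\ge n$, and cut $\Phi^+$ off at $g_n$. This gives a finitely supported flow $\phi$ with $\partial\phi=\mu_v-\nu$, where $\nu$ is a probability distribution over $g_n$. Thus $W_v$ is a convex combination of the interior forms $V_s\circ A_{g_n}$, plus an element of $\mathcal K$. ∎

Call a strongly connected graph *branching* if it has two closed paths at the same node with equal length and different labels. In a branching graph, every node has infinitely many right-infinite and infinitely many left-infinite label sequences.

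**Lemma II.3 (Simulation is a linear program).** *Let $\mathcal G\in\mathrm{pc}(\Sigma)$ and let $\mathcal H$ be strongly connected. If $\mathcal H$ is not branching, then $\mathcal G^{\mathrm{aff}}$ simulates $\mathcal H$. If it is branching, all windows are finite. Whether $\mathcal G^{\mathrm{aff}}$ simulates $\mathcal H$ is decidable in polynomial time.*

*Proof.* Suppose $\mathcal H$ is not branching. Then paths of equal length from a node $v$ have equal labels, as otherwise we could close them up and take powers. So $v$ reads a single infinite word, which is periodic.

Let $w$ label a closed path of $\mathcal H$. By path-completeness and the pigeonhole principle, some power of $w$ labels a closed path $(s_t)_{t\in\mathbb Z/n}$ of $\mathcal G$. Let $\mu_v$ be the average of $[s_t,\varepsilon]$ over those $t$ from which this closed path reads the infinite word of $v$. For an edge $(v,v',i)$, the shift $t\mapsto t+1$ is a bijection between the two index sets. Hence $v\mapsto\mu_v$ is a simulation.

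Now suppose $\mathcal H$ is branching and has $m$ nodes. A shortest pair of equally long paths from $v$ with different labels repeats no pair of nodes before its last step. It therefore has length at most $m^2$. The same holds backwards, so $|I_v|<2m^2$. Propagating sets of nodes for $m^2$ steps both tests for branching and computes the windows.

By Lemma II.2(i), a simulation is then a solution of
$$\sum\mu_v=1,\qquad \mu_v-i\mu_{v'}=\partial\phi_f,\qquad\phi_f\ge0\qquad\forall f=(v,v',i),$$
with $\mu_v$ over $I_v$ and $\phi_f$ over $I_v\cup iI_{v'}$. This linear program has polynomial size and bounded integer coefficients. ∎

## III. Assembling systems from graphs

Both converse results start from the hypothesis
$$\rho_{\mathcal H,\mathcal P_{2k}}(\mathcal A)\le\rho_{\mathcal G,\mathcal S_{2k}}(\mathcal A)\quad\text{for every system }\mathcal A.\tag{1}$$
We apply it to block matrices that follow an automaton. This is a standard device, *cf.* [8], but here the matrices must be invertible.

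A *scheme* is a finite labeled graph $\mathcal B$ in which no two edges with the same label share a tail or share a head, together with the following data. Each node $b$ carries a Euclidean space $X_b$. Each edge $c=(b,b',i)$ carries a linear map $C_c:X_b\to X_{b'}$ and a subspace $U_c\subseteq X_b$ on which $C_c$ is injective. Unless stated otherwise, $U_c=X_b$.

**Lemma III.1 (Assembly).** *Assume (1). Suppose that forms $V_{s,b}\in\operatorname{int}\mathcal S_{2k}$ on $X_b$ satisfy*
$$V_{s,b}-V_{s',b'}\circ C_c\in\operatorname{int}\mathcal S_{2k}$$
*for all edges $(s,s',i)$ of $\mathcal G$ and $c=(b,b',i)$ of $\mathcal B$. Then there are positive definite forms $W_{v,b}$ of degree $2k$ on $X_b$ such that*
$$W_{v,b}(x)>W_{v',b'}(C_cx)\qquad\forall x\in U_c\setminus\{0\}$$
*for all edges $(v,v',i)$ of $\mathcal H$ and $c=(b,b',i)$ of $\mathcal B$.*

*Proof.* Hurwitz [9] showed that $\sum_j\frac{a_j}{2k}x_j^{2k}-x^a$ is SOS for every monomial $x^a$ of degree $2k$. The same holds with $+x^a$: either $x^a$ is a square, or we can flip the sign of a variable. Hence $\sum_jx_j^{2k}\in\operatorname{int}\mathcal S_{2k}$. It follows that a sum of interior forms in disjoint sets of variables is interior.

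On $X=\bigoplus_bX_b$, let $A_i^0$ act as $C_c$ on blocks with an outgoing $i$-edge $c$, and as zero on the other blocks. Put $V_s(x)=\sum_bV_{s,b}(x_b)$. Then $V_s$ and $V_s-V_{s'}\circ A_i^0$ are interior, for all $(s,s',i)\in E$.

The map $A_i^0$ is injective on the sum of the $U_c$ over the $i$-edges, so it agrees there with an invertible map $A_i^1$. For small $\delta>0$, the matrices $A_i=(1-\delta)A_i^0+\delta A_i^1$ are invertible and satisfy $\rho_{\mathcal G,\mathcal S_{2k}}(\mathcal A)<1$. By (1), $\mathcal H$ has a certificate with rate below one. Restrict it to the blocks. ∎

We connect nodes of a scheme as follows. Take finitely many nonempty words $\omega_r$, none a prefix of another, and nonempty words $\alpha_r$, none a suffix of another. Take nonzero vectors $x_r\in X_b$ and $x'_r\in X_{b'}$, and linear forms $\ell_r$ with $\ell_r(x_r)=1$.

**Definition III.2 (Bridges).** *A bridge from $b$ to $b'$ consists of the tree of prefixes of the $\omega_r$, directed away from its root $b$, and the tree of suffixes of the $\alpha_r$, directed towards its root $b'$. The leaves $\omega_r$ and $\alpha_r$ are glued into a junction, which carries $\mathbb R$. The other nodes of the two trees carry $X_b$ and $X_{b'}$, respectively. The edge entering junction $r$ carries $\ell_r$, with $U_c=\mathbb Rx_r$. The edge leaving it carries $\lambda\mapsto\lambda x'_r$. All other edges carry the identity.*

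Reading $\omega_r\alpha_r$ across the bridge thus sends $x_r$ to $x_r'$. The next lemma supplies the $\ell_r$.

**Lemma III.3 (Tangent powers).** *Fix $\xi\ne0$. For every form $V$ of degree $2k$ close enough to $N=\|\cdot\|_2^{2k}$, there is a linear form $\ell$ such that $\ell(\xi)=1$ and $V-V(\xi)\ell^{2k}$ is SOS.*

*Proof.* We may take $\xi$ to be the first unit vector. Put $\ell(x)=\nabla V(\xi)^{\mathsf T}x/(2kV(\xi))$. Then $\ell(\xi)=1$, and $V-V(\xi)\ell^{2k}$ vanishes at $\xi$ together with its gradient.

The forms with this vanishing property are exactly those having a Gram matrix indexed by the degree-$k$ monomials other than $x_1^k$. For $V=N$ we obtain $N-x_1^{2k}$, which has a positive definite diagonal Gram matrix. The claim follows because a surjective linear map is open. ∎

## IV. Main results

### A. Forms of degree at least four

**Theorem IV.1 (The polynomial ordering).** *Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$ and fix $k\ge2$. The following statements are equivalent:*

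*(i) $\mathcal G^{\mathrm{aff}}$ simulates every component of $\mathcal H$;*

*(ii) $\mathcal G\le_{\mathcal S_{2k}}\mathcal H$;*

*(iii) $\mathcal G\le_{\mathcal P_{2k}}\mathcal H$;*

*(iv) inequality (1) holds.*

*They can be decided in polynomial time.*

The difficulty is that (1) provides certificates for $\mathcal H$ with no visible relation to those for $\mathcal G$. We construct systems on which any such certificate has to reveal a linear formula.

An *environment* is a pair $z=(p,h)$ of finitely supported real functions: a potential $p$ on $S\times\mathbb F$, and a cost $h(g,i)$ on the tree edges $g\to gi$. Its *slacks* are
$$\sigma(e,g)=p(s,g)+h(g,i)-p(s',gi),\qquad e=(s,s',i)\in E.$$
Let $\mathcal E$ be the space of environments, and let $\mathcal E_+$ be the cone on which $p\ge0$ and $\sigma\ge0$. The environment $T_gz$ has potential $p(s,g\,\cdot)$ and cost $h(g\,\cdot,i)$.

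Two kinds of elements of $\mathcal E_+$, which we call *elementary*, span $\mathcal E$:

- a unit cost on one tree edge;
- a unit potential at $(s,g)$, together with unit costs on the tree edges entering $g$.

In the next two lemmas we assume that $k\ge2$, that $\mathcal H$ is strongly connected and branching, and that (1) holds. We do not assume that $\mathcal H$ is path-complete.

**Lemma IV.2 (Linear formulas on a finite horizon).** *For every finite $Z\subset\mathcal E_+$, every $L\ge1$ and every $\eta>0$, there are linear functionals $q_{v,t}$ on $\mathcal E$, $0\le t\le L$, such that*
$$q_{v,0}(z)\le\sum_sp(s,\varepsilon)+\eta,\qquad q_{v,L}(z)\ge-\eta,$$
$$q_{v,t}(z)+h(\varepsilon,i)\ge q_{v',t+1}(T_iz)-\eta$$
*for all $z=(p,h)\in Z$, all edges $(v,v',i)$ and all $t<L$.*

*Proof.* *Step 1: encoding environments by squares.* Every letter labels an edge of $\mathcal G$, so $(p,\sigma)$ determines $z$. In this way we embed $\mathcal E$ in the space $\mathcal Z$ of finitely supported functions on $(S\sqcup E)\times\mathbb F$. The maps $T_g$ act on $\mathcal Z$ by permuting coordinates, and $\mathcal E_+$ consists of the nonnegative vectors of $\mathcal E$.

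Let $\beta(z)$ be the total cost of the tree edges that point away from $\varepsilon$. Moving the root from $\varepsilon$ to $i$ changes the status of just one edge, so
$$\beta(z)-\beta(T_iz)=h(\varepsilon,i).\tag{2}$$
Extend $\beta$ linearly to $\mathcal Z$. For $e=(s,s',i)\in E$, define
$$R_e(z)=\beta(z)+z(s,\varepsilon)-\beta(T_iz)-z(s',i)-z(e,\varepsilon).$$
By (2), this functional vanishes on $\mathcal E$.

The states of our system are pairs $(y,x)\in\mathbb R^{k-1}\times\mathcal Z$, with $T_g(y,x)=(y,T_gx)$. Squares of vectors are taken entrywise. Let $Z'$ and $Z''$ consist of the translates of $Z$ by group elements of length at most $1$ and at most $L+1$, respectively. Let $\Xi$ be the finite set of nonzero states with
$$y\in\{0,\pm1\}^{k-1},\qquad x^2\in Z''\cup\{0\}.$$
Let $X_t$ be the space of states with $x$ supported on $|g|\le n_0+t$, where $n_0$ is so large that $\Xi\subset X_0$. Each $T_i$ injects $X_t$ into $X_{t+1}$.

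*Step 2: forms for $\mathcal G$.* Put $N=(\|y\|^2+\|x\|^2)^k$ and $Y=y_1\cdots y_{k-1}$. Fix $\theta>0$ so small that, on $X_L$, the form
$$V^-=N+\theta Y^2\beta(x^2)$$
lies in $\operatorname{int}\mathcal S_{2k}$ and satisfies Lemma III.3 at every $\xi\in\Xi$, with linear form $\ell_\xi$.

For $\kappa\in(0,1)$, define
$$D=(y_2\cdots y_{k-1})^2\sum_{e\in E}\Big(\kappa y_1^4+\frac{R_e(x^2)^2}{4\kappa}\Big),\qquad D_t=\sum_{w\in\Sigma^*,\ |w|<L-t}D\circ T_w.$$
These are SOS forms of degree $2k$. This is where $k\ge2$ is needed. Completing a square shows that $D+Y^2R_e(x^2)$ is SOS for each $e$. Moreover, $D_t-D_{t+1}\circ T_i-D$ is SOS for $t<L$, and $D_0=O(\kappa)$ on $\Xi$. Here and below, implied constants do not depend on $\kappa$. Set
$$V_{s,t}=V^-+\theta\big(Y^2x(s,\varepsilon)^2+D_t\big),\qquad V^+=V^-+\theta\Big(Y^2\sum_sx(s,\varepsilon)^2+D_0\Big).$$
These forms are interior on $X_t$ and $X_0$, respectively. Both $V^+-V_{s,0}$ and $V_{s,L}-V^-$ are SOS. For $e=(s,s',i)$ and $t<L$, so is
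$$V_{s,t}-V_{s',t+1}\circ T_i=\theta\big(Y^2x(e,\varepsilon)^2+Y^2R_e(x^2)+D_t-D_{t+1}\circ T_i\big).$$

*Step 3: closing the loop.* Take the scheme with nodes $0,\dots,L$, spaces $X_t$, and edges $(t,t+1,i)$ carrying $T_i$. Add a bridge from $L$ to $0$, with one junction for every quadruple $r=(v,\xi,v',\xi')$, where $v,v'$ are nodes of $\mathcal H$ and $\xi,\xi'\in\Xi$.

We choose the words so that $\omega_r\alpha_r$ labels a path from $v$ to $v'$. This is possible because $\mathcal H$ is branching. Choose pairwise distinct infinite label sequences leaving the nodes $v$, and likewise entering the nodes $v'$. Truncate them where they already differ, and join the paths using strong connectivity.

Junction $r$ uses $\ell_\xi$ and sends $\xi$ to $c_r\xi'$, where
$$c_r^{2k}=(1-\kappa)V^-(\xi)/V^+(\xi').$$
For every $s$, put $V^-$ on the inner nodes of the prefix tree, $V^+$ on those of the suffix tree, and $\lambda\mapsto(1-\kappa)V^-(\xi)\lambda^{2k}$ on junction $r$. The nodes $0,\dots,L$ keep the forms $V_{s,t}$.

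All differences in Lemma III.1 are now SOS. They are interior on the edges entering junctions, and the other edges form an acyclic graph. Multiply the forms by constants close to one that decrease strictly along this acyclic graph. Then all differences are interior.

Lemma III.1 gives positive definite forms with $W_{v,t}\ge W_{v',t+1}\circ T_i$ for all edges $(v,v',i)$. Following the bridge gives, for every quadruple,
$$\frac{W_{v,L}(\xi)}{V^-(\xi)}\ge(1-\kappa)\frac{W_{v',0}(\xi')}{V^+(\xi')}.$$
Normalize the largest of the ratios $W_{v',0}(\xi')/V^+(\xi')$ to one. Then $W_{v,0}\le V^+$ and $W_{v,L}\ge(1-\kappa)V^-$ on $\Xi$, for all $v$.

*Step 4: extracting linear functionals.* Average $(W_{v,t}-N)/\theta$ over all sign changes of the coordinates. The result is $w_{v,t}(y^2,x^2)$ for a form $w_{v,t}$ of degree $k$. For $u\in\{0,1\}^{k-1}$ and $z\in Z''\cup\{0\}$, we have
$$\begin{aligned}
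w_{v,0}(u,z)&\le u_1\cdots u_{k-1}\Big(\beta(z)+\sum_sp(s,\varepsilon)\Big)+O(\kappa),\\
w_{v,t}(u,z)&\ge w_{v',t+1}(u,T_iz),\\
w_{v,L}(u,z)&\ge u_1\cdots u_{k-1}\,\beta(z)-O(\kappa).
\end{aligned}\tag{3}$$

Let $z\in Z'\cup\{0\}$, and suppose that $z=0$ or that some $u_j=0$. Choose a path of length $L$ that visits $v$ at time $t$. The translates of $z$ along it stay in $Z''\cup\{0\}$, and both boundary terms in (3) are $O(\kappa)$. Chaining the inequalities gives $w_{v,t}(u,z)=O(\kappa)$.

Now define
$$Q_{v,t}(z)=\sum_{u\in\{0,1\}^{k-1}}(-1)^{k-1-\sum_ju_j}\big(w_{v,t}(u,z)-w_{v,t}(u,0)\big).$$
A monomial survives this sum only if it contains every $u_j$ and a coordinate of $z$. The degree is $k$, so $Q_{v,t}$ is *linear*. By the previous paragraph, $Q_{v,t}(z)=w_{v,t}(\mathbf 1,z)+O(\kappa)$ on $Z'$.

Extend $Q_{v,t}$ linearly to $\mathcal Z$ and put $q_{v,t}=Q_{v,t}-\beta$. For small $\kappa$, the claim follows from (2) and (3). ∎

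For a line $\Lambda$ of $v$, let $h(\Lambda^-)$ and $h(\Lambda^+)$ be the total costs of its edges before and after $\varepsilon$.

**Lemma IV.3 (Stationary formulas).** *There are linear functionals $q_v$ on $\mathcal E$ such that, for all $z=(p,h)\in\mathcal E_+$,*
$$q_v(z)+h(\varepsilon,i)\ge q_{v'}(T_iz)\quad\text{for every edge }(v,v',i),\tag{4}$$
$$-h(\Lambda^+)\le q_v(z)\le h(\Lambda^-)\quad\text{for every line }\Lambda\text{ of }v.\tag{5}$$

*Proof.* Enumerate the rational points $z_1,z_2,\dots$ of $\mathcal E_+$. For each $L$, apply Lemma IV.2 with $\eta=L^{-2}$ and $Z=\{T_gz_j: j\le L,\ |g|\le L\}$. Fix a rational $z\in\mathcal E_+$ and a line $(g_j)$ of $v$ with letters $i_j$. For large $L$, chaining the inequalities gives
$$-\sum_{0\le j<L-t}h(g_j,i_j)-\frac2L\ \le\ q_{v,t}(z)\ \le\ \sum_sp(s,g_{-t})+\sum_{-t\le j<0}h(g_j,i_j)+\frac2L.$$
Since $z$ has finite support, these bounds are uniformly bounded in $t$ and $L$. Apart from the terms $2/L$, they equal those in (5) for all but a bounded number of $t$.

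Hence the averages $\frac1L\sum_{t<L}q_{v,t}$ are bounded at each rational point of $\mathcal E_+$, and satisfy (4) and (5) there up to $O(1/L)$. A diagonal subsequence converges at all these points, and therefore on their span $\mathcal E$. The limits are linear. The inequalities extend to $\mathcal E_+$, because rational points are dense in each of the rational polyhedral cones obtained by bounding the support. ∎

*Proof of Theorem IV.1.* By Lemma II.2, (i) implies (ii) and (iii). Each of these implies (iv), since $\mathcal S_{2k}\subseteq\mathcal P_{2k}$. Lemma II.3 gives the complexity claim.

Assume (iv). It passes to components, so by Lemma II.3 we may assume that $\mathcal H$ is strongly connected and branching. Take $q_v$ from Lemma IV.3.

*Support.* Let $\Lambda$ be a line of $v$. By (5), $q_v$ vanishes on the elementary environments belonging to tree edges or tree vertices outside $\Lambda$. As this holds for every line,
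$$q_v(p,h)=\langle\mu_v,p\rangle+(\text{a linear function of the costs on the edges of }I_v),$$
where $\mu_v$ is supported over the finite window $I_v$.

*Mass.* Let $p=1$ over $I_v$ and $p=0$ elsewhere. Let $h=1$ on the tree edges entering $I_v$, $h=-1$ on those leaving it, and $h=0$ otherwise. All slacks vanish, and both bounds in (5) equal one. So $\mu_v$ has mass one.

*Edges.* Fix an edge $(v,v',i)$ and put $I=I_v\cup iI_{v'}$. Let $p\ge0$ be supported over $I$ and nonincreasing along the arcs over $I$. Let $h=\max p$ on the tree edges entering $I$, and $h=0$ otherwise. Then $(p,h)\in\mathcal E_+$, and (4) reads
$$\langle\mu_v-i\mu_{v'},p\rangle\ge0.$$
The difference $\mu_v-i\mu_{v'}$ has mass zero, so the requirement $p\ge0$ can be dropped. By Farkas' lemma, $\mu_v-i\mu_{v'}=\partial\phi$ for a flow $\phi$ over $I$. This proves (i). ∎

### B. Quadratic forms

The penalty $D$ has no quadratic counterpart, so degree two needs a different argument.

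A graph is *unambiguous* if each path is determined by its endpoints and its label. Deterministic and co-deterministic graphs, including the De Bruijn graphs and their duals, are unambiguous. So are the expanded forms of one-node graphs whose labels form a uniquely decipherable code.

**Theorem IV.4 (The quadratic ordering).** *Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$, with $\mathcal G$ unambiguous. The following statements are equivalent:*

*(i) $\mathcal G^{\mathrm{aff}}$ simulates every component of $\mathcal H$;*

*(ii) $\mathcal G\le_{\mathcal P_2}\mathcal H$;*

*(iii) every component has a simulation in which the $\mu_v$ are uniform distributions on sets of a common cardinality, at most $|S|$.*

Step 1 of the proof is classical in the theory of unambiguous monoids [10, Ch. 9]. The rank-one maps in Step 4 are modeled on an example of Ando and Shih [11].

*Proof.* By Lemma II.2, only (ii)$\Rightarrow$(iii) remains. We replace $\mathcal H$ by one of its components. Then (1) holds with $k=1$.

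*Step 1: strands.* For a path $\gamma$ of $\mathcal H$, let $\bar\gamma$ be its label. Let $M_\gamma(s,s')$ count the paths of $\mathcal G$ from $s$ to $s'$ with that label. These matrices multiply under concatenation, are nonzero, and have entries in $\{0,1\}$.

Fix a node $o$ of $\mathcal H$. The nonempty closed paths at $o$ give a finite semigroup of matrices. Choose such a path $\zeta$ for which $P=M_\zeta$ has minimal rank. After passing to a power, $P$ is idempotent. Put $J=\{s:P_{ss}=1\}$ and $d=|J|=\operatorname{tr}P=\operatorname{rank}P\ge1$.

For distinct $s,s'\in J$ we have $P_{ss'}=(P^2)_{ss'}\ge2P_{ss'}$, so $P_{JJ}=I$. The columns of $P_{SJ}$ therefore span the range of $P$, which gives $P^2=P=P_{SJ}P_{JS}$. In other words:

**(a)** Every path of $\mathcal G$ labeled $\bar\zeta\bar\zeta$ has its midpoint in $J$.

For a closed path $\gamma=\zeta\gamma'\zeta$, put $\Pi_\gamma=(M_\gamma)_{JJ}$. Then $M_\gamma=P_{SJ}\Pi_\gamma P_{JS}$, so $\Pi_\gamma$ is invertible by minimality of the rank. By (a), the $\Pi_\gamma$ multiply under concatenation. They form a finite group $\Gamma$ of $0$–$1$ matrices, and hence are permutation matrices.

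A *past* of $v$ is a path $\alpha$ from $o$ to $v$ that begins with $\zeta\zeta$. A *future* of $v$ is a path $\omega$ from $v$ to $o$ that ends with $\zeta\zeta$. A *strand* of the pair $(\alpha,\omega)$ is a path of $\widehat{\mathcal G}$ from $J\times\{\bar\alpha^{-1}\}$ to $J\times\{\bar\omega\}$. Since $\Pi_{\alpha\omega}$ is a permutation matrix, we have:

**(b)** Each pair has exactly $d$ strands. They are disjoint, and no path of $\widehat{\mathcal G}$ leads from one to another.

A strand starts and ends in the same orbit $O$ of $\Gamma$, and we call it an *$O$-strand*. Call $O$ *coherent* if, for any two pairs at any node $v$, every $O$-strand of the first pair meets a strand of the second.

*Step 2: a coherent orbit gives (iii).* Let $O$ be coherent. Let $U_\alpha$ be the set of nodes reachable from $O\times\{\bar\alpha^{-1}\}$, and let $U^\omega$ be the set of nodes from which $O\times\{\bar\omega\}$ is reachable. Thus $U_\alpha\cap U^\omega$ is the union of the $O$-strands of $(\alpha,\omega)$. Intersecting over all pasts and futures of $v$, put
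$$U_v=\bigcap_\alpha U_\alpha,\qquad K_v=U_v\cap\bigcap_\omega U^\omega.$$

Let $\pi$ be an $O$-strand of $(\alpha,\omega)$. For any pair $(\alpha',\omega')$ at $v$, it meets a strand $\pi'$ of that pair. Switching from $\pi$ to $\pi'$ gives a strand of $(\alpha,\omega')$, so $\pi'$ is an $O$-strand too. Hence every final segment $\pi\cap U_{\alpha'}$ of $\pi$ meets every initial segment $\pi\cap U^{\omega'}$. Since $\pi$ is finite, it meets $U_v$, and its first node in $U_v$ belongs to $K_v$.

Let $F_v$ consist of the nodes of $K_v$ that are not reachable from another node of $K_v$. By (b), for *every* pair at $v$, the set $F_v$ consists of the first nodes in $U_v$ of the $O$-strands of that pair. Let $\mu_v$ be uniform on $F_v$, and note that $|F_v|=|O|$.

Consider an edge $f=(v,v',i)$, a past $\alpha$ of $v$ and a future $\omega$ of $v'$. The strands of $(\alpha,f\omega)$ are the translates by $i$ of those of $(\alpha f,\omega)$. Also $iU_{\alpha'f}=U_{\alpha'}$ for every past $\alpha'$ of $v$, so $iU_{v'}\subseteq U_v$. On each $O$-strand, the node of $F_v$ therefore comes no later than the node of $iF_{v'}$. Sending mass $1/|O|$ along these pieces of strands shows that $(\mu_v,\mu_{v'},i)$ is an edge of $\mathcal G^{\mathrm{aff}}$.

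*Step 3: isolated strands.* It remains to derive a contradiction if no orbit is coherent. In that case, for each orbit $O$ there are two pairs $(\alpha^0,\omega^0)$ and $(\alpha^1,\omega^1)$ at some node, and an $O$-strand of the first that meets no strand of the second. Call this strand *isolated*.

Neither of $\bar\alpha^0,\bar\alpha^1$ is a suffix of the other. Otherwise, let $g$ be the tree vertex at the midpoint of the initial $\zeta\zeta$ of the shorter past. By (a) and (b), the strands of each pair would pass through $J\times\{g\}$ and exhaust it, so no strand would be isolated. Likewise, neither of $\bar\omega^0,\bar\omega^1$ is a prefix of the other.

We may prefix $\alpha^0$ by a closed path $\zeta\zeta\gamma'\zeta$ that realizes any given element of $\Gamma$. This extends the strands over tree vertices that the second pair does not visit. So the isolated strand stays isolated, and can be made to start at any element of $O$.

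Write $J=\{s_1,\dots,s_d\}$. For $j=1,\dots,d$ in turn, we can therefore choose a node $v_j$ and two such pairs $(\alpha_j^r,\omega_j^r)$, $r\in\{0,1\}$, with the following property:

**(c)** If we start at $s_j$ and follow successively the strands of $(\alpha^0_1,\omega^0_1),\dots,(\alpha^0_j,\omega^0_j)$, the last strand meets no strand of $(\alpha^1_j,\omega^1_j)$.

*Step 4: a scheme.* Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and let $u_r=(e_0+(-1)^re_1)/\sqrt2$. Take nodes $b_j$, $j\in\mathbb Z/d$, each carrying $\mathbb R^2$. Join $b_j$ to $b_{j+1}$ by a bridge with words $\bar\omega_j^r$ and $\bar\alpha_{j+1}^r$, which uses $\ell_r=e_r^{\mathsf T}$ and sends $e_r$ to $u_r$. Call this scheme $\mathcal B$.

The conclusion of Lemma III.1 would give quadratic forms $W_j=W_{v_j,b_j}$ with $W_j(e_r)>W_{j+1}(u_r)$ for $r=0,1$. Their traces would decrease strictly around a cycle. So the forms $V_{s,b}$ required by that lemma do not exist.

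Consider the product $\mathcal G\times\mathcal B$, whose edges are pairs of equally labeled edges. There are no symmetric matrices $Q_n$ with $Q_n\succ C_c^{\mathsf T}Q_{n'}C_c$ on all its edges $c:n\to n'$. Indeed, all $C_c$ are contractions, so adding a large multiple of the identity would give a positive definite solution. By separation, there are matrices $Z_c\succeq0$, not all zero, such that
$$\sum_{c\text{ leaving }n}Z_c=\sum_{c\text{ entering }n}C_cZ_cC_c^{\mathsf T}\qquad\forall n.\tag{6}$$
Summing traces and using that the $C_c$ are contractions gives $\operatorname{tr}C_cZ_cC_c^{\mathsf T}=\operatorname{tr}Z_c$ for every $c$. In particular, $Z_c$ is a multiple of $e_re_r^{\mathsf T}$ when $c$ enters a junction with index $r$.

Call $c$ *live* if $Z_c\ne0$. By (6), every live edge lies on a bi-infinite live path.

*Step 5: the contradiction.* Let $\mathcal B_j$ be the part of $\mathcal B$ between the two junctions before $b_j$, its *entries*, and the two after $b_j$, its *exits*. It is a copy of the union of the tree segments from $(\bar\alpha_j^r)^{-1}$ to $\bar\omega_j^r$, $r=0,1$. By (a), live paths cross junctions at nodes of $J$. So a live path from entry $r$ to exit $r$ is a strand of $(\alpha_j^r,\omega_j^r)$.

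Assign to each live edge over $\mathcal B_j$ a nonzero $2\times2$ matrix: $C_cZ_cC_c^{\mathsf T}$ if $c$ leaves an entry, and $Z_c$ otherwise. By (6), these matrices are conserved at all nodes between the entries and the exits.

Call such an edge *left-pure* if all live paths through it come from a single entry $r$. Its matrix is then a multiple of $u_ru_r^{\mathsf T}$. This follows by induction from the entries, since a positive semidefinite summand of a rank-one matrix is a multiple of it. Call the edge *right-pure* if all live paths through it go to a single exit $r'$. Its matrix is then a multiple of $e_{r'}e_{r'}^{\mathsf T}$, by induction from the exits. No $u_r$ is parallel to an $e_{r'}$, so no edge is both left-pure and right-pure.

In particular, every live edge leaving an entry leads by live paths to both exits. Hence some live path crosses each of $\mathcal B_1,\dots,\mathcal B_d$ from entry $0$ to exit $0$. It starts at some $s_j\in J$. Let $\pi$ be its part over $\mathcal B_j$.

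The first edge of $\pi$ is left-pure. The last is right-pure, and so not left-pure. Thus $\pi$ has consecutive edges $c,c'$ such that $c$ is left-pure and $c'$ is not. Their common node is reached by a live path from entry $1$, because $c'$ is not left-pure. It also leads by a live path to exit $1$, because $c$ is not right-pure. So $\pi$ meets a strand of $(\alpha_j^1,\omega_j^1)$, contradicting (c). ∎

### C. Consequences

**Corollary IV.5 (Independence of the degree).** *On $\mathrm{pc}(\Sigma)$, the preorders $\le_{\mathcal S_{2k}}$ and $\le_{\mathcal P_{2k}}$, $k\ge2$, all coincide, and they imply $\le_{\mathcal P_2}$. If $\mathcal G$ is unambiguous, then $\mathcal G\le_{\mathcal P_2}\mathcal H$ is equivalent to each of them and is decidable in polynomial time.*

This follows from the two theorems and Lemmas II.2 and II.3.

When $\mathcal H$ is strongly connected, both theorems also hold for the feasibility preorder used in [5], [7], in which every system with a certificate on $\mathcal G$ must have one on $\mathcal H$. That relation follows from simulation by Lemma II.2, and it implies $\le_{\mathcal K}$ by scaling.

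Testing the pair $(\mathcal G^{\circ1},\mathcal G)$ decides whether the refinement step of [7], which replaces $\mathcal G$ by its composition lift $\mathcal G^{\circ1}$, improves the bound on some system. For quadratic forms this applies whenever $\mathcal G^{\circ1}$ is unambiguous.

**Example IV.6 (Long products versus memory).** Let $|\Sigma|\ge2$. Let $\mathcal D_l$ be the De Bruijn graph that remembers the last $l$ letters. Let $\mathcal M_n$ have the words of length below $n$ as nodes, where each letter is appended and the word is reset to the empty root on reaching length $n$. This graph asks for one Lyapunov function for all products of length $n$. Both families are deterministic. For every $k\ge1$ and both cones,
$$\mathcal M_n\le_{\mathcal K}\mathcal D_l\iff n\le l+1,\qquad \mathcal M_n\le_{\mathcal K}\mathcal M_{n'}\iff n\mid n'.$$

For sufficiency in the first case, let $\mu_v$ be uniform on the nodes $(u,\varepsilon)$ with $u$ a suffix of $v$ and $|u|<n$. In the second case there is a plain simulation.

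For necessity, define the *phase* of $(u,g)$ as the exponent sum of $gu^{-1}$ modulo $n$. Arcs preserve the phase, and translation by a letter raises it by one. By Lemma II.2(i), $gu^{-1}\in I_v$ on the support of $\mu_v$. At a node of $\mathcal D_l$ with a loop, every phase must have mass $1/n$, while $|I_v|=l+1$. Hence $n\le l+1$. At the root of $\mathcal M_{n'}$ we have $I_v=\{\varepsilon\}$, so all mass has phase zero, and a closed path of length $n'$ forces $n\mid n'$.

Finally, $\mathcal D_1\not\le_{\mathcal K}\mathcal M_n$ for every $n$. The root of $\mathcal M_n$ has two incoming labels, whereas no node of $\mathcal D_1$ does, so Lemma II.2(i) rules out a simulation. No product length can thus replace one letter of memory. ∘

**Example IV.7 (Subtraction is necessary).** Let $\Sigma=\{1,2,c,r\}$, and build $\mathcal G$ from

- an $r$-labeled cycle $s_1\to s_2\to s_3\to s_1$;
- four $c$-labeled *lanes* $a_l\to m_l\to b_l$, $l=1,\dots,4$;
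- $c$-edges from $a_1,a_2$ to a further node $m_0$, and from $m_0$ to $b_3,b_4$;
- for $j=1,2$, the $j$-edges $s_1\to a_1$, $s_2\to a_2$, $s_3\to a_{2+j}$, $b_j\to s_1$, $b_3\to s_2$ and $b_4\to s_3$.

Let $\mathcal H$ have an $r$-loop at $o$, $c$-edges $a\to m\to b$, and $j$-edges $o\to a$ and $b\to o$ for $j=1,2$. Add a disjoint copy of $\mathcal D_1$ to both graphs to make them path-complete. The identity on $\mathcal D_1$ extends to a simulation through
$$3\mu_o=[s_1,\varepsilon]+[s_2,\varepsilon]+[s_3,\varepsilon],$$
$$3\mu_a=[a_1,\varepsilon]+[a_2,\varepsilon]-[m_0,c]+[b_3,cc]+[b_4,cc],$$
with $\mu_m=c^{-1}\mu_a$ and $\mu_b=c^{-2}\mu_a$. On the edge $(o,a,j)$, the negative term is accounted for by the arc $m_0\to b_{5-j}$. On $(b,o,j)$, it is accounted for by $a_{3-j}\to m_0$. So $\mathcal G\le_{\mathcal K}\mathcal H$ in every degree, including two.

Conversely, consider any simulation. By Lemma II.2(i), $\mu_o$ is supported on the nodes $(s_l,\varepsilon)$, and the $r$-loop makes it uniform. The two edges $o\to a$ force $\mu_a$ to have mass $1/3$ on each of lanes $3$ and $4$. The two paths from $a$ back to $o$ force the same on lanes $1$ and $2$. The remaining mass is $-1/3$, so there is no simulation with nonnegative weights. ∘

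## V. Conclusion and future work

For invertible linear systems over all dimensions, one linear programming test decides the ordering of path-complete graphs for nonnegative and SOS forms of any fixed even degree at least four. The same test decides the quadratic ordering whenever the graph being lifted is unambiguous. In these cases, every valid ordering is explained by an explicit formula that turns certificates for one graph into certificates for the components of the other.

Three cases lie outside our results. For quadratic forms and ambiguous $\mathcal G$, we have shown only that simulation is sufficient. We do not treat singular matrices, for which backward compositions are undefined. Finally, the converse proofs use systems of large dimension, so further orderings may hold in a fixed dimension. It would be useful to know how small a separating system can be.
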